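# Adaptive Monte Carlo Under a Kurtosis Bound Without the Berry-Esseen Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Hickernell, Jiang, Liu and Owen give an error guarantee for a two-stage Monte Carlo algorithm applied to integrands of bounded kurtosis. Their proof rests on a non-uniform Berry-Esseen theorem with a numerical constant. This note replaces that theorem by one elementary inequality, used twice, and so obtains a short, self-contained proof. The statement needs one correction: with the constant 0.56 printed in their sample size formula it is false, as an example shows. It is proved here, for all parameters and the whole class of integrands, with the constant 16. That is smaller than the constants available to the original argument.

## 1 Introduction

A Monte Carlo algorithm that must meet an error tolerance has to choose its sample size without knowing the variance. In the manuscript *Monte Carlo Algorithms Where the Integrand Size Is Unknown*, cited below as HJLO, Theorem 1 does this with a pilot sample and a bound on the kurtosis. A later version is Theorem 5 of Hickernell et al. (2013). Kunsch et al. (2019) treat larger classes of integrands with a different algorithm, based on medians.

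Both proofs of the guarantee have one deep ingredient, the non-uniform Berry-Esseen inequality of Nagaev (1965). Its constant enters the algorithm, so a numerical value is needed. HJLO take 0.56, but that value belongs to the *uniform* inequality (see Pinelis, 2013). Section 2.2 shows that the theorem itself fails with it, so the literal statement cannot be proved. The best valid constants listed by Shevtsova (2020) are 39.32 for the weight $(1+|x|)^{-3}$ used in HJLO, and 17.36 for the larger weight $(1+|x|^3)^{-1}$. They come from decades of refinement and numerical optimization. The alternative proofs of Chen and Shao (2001) and Pinelis (2013) do not, to my knowledge, give constants of this size.

This note proves the guarantee with the constant 16 and uses no Berry-Esseen theorem. Two features of the problem make this possible: a fourth moment is already assumed, and only an upper bound on a two-sided tail is needed. The tools are the inequalities of Markov and Cauchy-Schwarz, and the trapezoidal bound for a convex function. No characteristic functions, smoothing inequalities or exponential moments appear.

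The division into two stages and the final conditioning argument are those of HJLO. The tail bound uses Stein's equation and exchangeable pairs (Stein, 1986). The treatment of a jump through the signed square $D|D|$ comes from Shao and Zhang (2019), the closest work in method. Moment recursions from exchangeable pairs, and the use of convexity in them, appear in Chatterjee (2007) and Chatterjee and Dey (2010). Other non-uniform bounds for exchangeable pairs are due to Liu et al. (2021) and Thành and Tu (2025). What is added here is one inequality, Lemma 3, that handles both Stein's equation and a clipped sixth moment. These two applications give cubic decay with a small constant.

## 2 Two-Stage (I.I.D.) Monte Carlo

### 2.1 The Integration Problem and the Sample Size Rule

Let $\boldsymbol X_1,\boldsymbol X_2,\dots$ be independent with density $\rho$ on $\mathbb R^d$, and suppose that $Y_i=f(\boldsymbol X_i)$ has a finite fourth moment. The integral to be computed is $\mu=E(Y_1)$. Integrands of zero variance are integrated exactly, so assume $\sigma^2=\operatorname{var}(Y_1)>0$. Write

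$$U_i=\frac{Y_i-\mu}{\sigma},\qquad \kappa=\operatorname{kurt}(f)=E(U_1^4)\ge1 .$$

The first stage computes the unbiased sample variance $\hat v$ of $Y_1,\dots,Y_{n_\sigma}$ and inflates it. The second stage averages $n$ fresh values:

$$\hat\sigma^2=\mathfrak C^2\hat v,\qquad \hat\mu_n=\frac1n\sum_{i=n_\sigma+1}^{n_\sigma+n}Y_i. \tag{1}$$

For an uncertainty $\alpha\in(0,1)$, put

$$\tilde\alpha=1-\sqrt{1-\alpha},\qquad \kappa_{\max}=\frac{n_\sigma-3}{n_\sigma-1}+\frac{\tilde\alpha n_\sigma}{1-\tilde\alpha}\left(1-\frac1{\mathfrak C^2}\right)^2. \tag{2}$$

Assume $\kappa_{\max}\ge1$, since otherwise no integrand has $\kappa\le\kappa_{\max}$. Given a tolerance $\varepsilon$, let $b=\varepsilon/\hat\sigma$ and take

$$n=\min(N_C,N_B),\qquad N_C=\left\lceil\frac1{\tilde\alpha b^2}\right\rceil, \tag{3a}$$

$$N_B=\min\left\{j\in\mathbb N:\ \Phi(-b\sqrt j)+\frac{AM}{\sqrt j\,(1+b\sqrt j)^3}\le\frac{\tilde\alpha}2\right\}, \tag{3b}$$

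where $\Phi$ is the standard normal distribution function. If $\hat\sigma=0$, take $n=1$. The rule printed in HJLO has $M=\kappa_{\max}^{3/4}$ and $A=0.56$.

### 2.2 A Univariate Example Where the Printed Constant Fails

Let $\rho$ be uniform on $[0,1]$, and let $f=1$ on $[0,1/2]$ and $f=-1$ elsewhere. Then $\mu=0$ and $\sigma=\kappa=1$. Run the printed rule with

$$n_\sigma=1000,\qquad \mathfrak C=1.005,\qquad \varepsilon=0.999,\qquad \alpha=15/64 .$$

Here $\tilde\alpha=1/8$ and $\kappa_{\max}=1.012\ldots$, so $f$ is admissible and $M<1.01$. Every pilot sample has $\hat v\le1000/999$, which gives $b\sqrt3>1.72$. Since

$$\Phi(-1.72)+\frac{0.56\times1.01}{\sqrt3\,(2.72)^3}<0.043+0.017<\frac1{16}=\frac{\tilde\alpha}{2},$$

the algorithm always chooses $n\le3$. With probability at least $1/4$ the $n$ new values are all equal, and then the error is $1$. Hence

$$\operatorname{Prob}[|\hat\mu_n-\mu|>\varepsilon]\ge\frac14>\alpha .$$

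The convention for $\hat\sigma=0$ does not affect this failure, as that event has probability $2^{-999}$.

## 3 An Elementary Proof of the Error Guarantee

### 3.1 Meeting the Error Tolerance

Consider first the variance estimate. Expanding the squares gives

$$\frac{\hat v}{\sigma^2}-1=\frac1{n_\sigma}\sum_{i\le n_\sigma}(U_i^2-1)-\frac2{n_\sigma(n_\sigma-1)}\sum_{i<j\le n_\sigma}U_iU_j .$$

The summands have mean zero and are pairwise uncorrelated. Put $t=1-\mathfrak C^{-2}>0$. If $\kappa\le\kappa_{\max}$, then $T=\hat v/\sigma^2-\mathfrak C^{-2}$ satisfies, by (2),

$$E(T)=t,\qquad E(T^2)=t^2+\frac{\kappa-1}{n_\sigma}+\frac2{n_\sigma(n_\sigma-1)}\le\frac{t^2}{1-\tilde\alpha}.$$

The usual second moment argument, $t^2\le[E(T1_{T>0})]^2\le E(T^2)\operatorname{Prob}[T>0]$, now yields

$$\operatorname{Prob}[\hat\sigma>\sigma]\ge1-\tilde\alpha. \tag{4}$$

For the second stage, let $Z$ be $n^{-1/2}$ times a sum of $n$ of the $U_i$, with $n$ fixed. Theorem 4, proved in full in Section 5, gives

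$$\operatorname{Prob}[|Z|>x]\le2\left[\Phi(-x)+\frac{16\sqrt\kappa}{\sqrt n\,(1+x)^3}\right],\qquad x>0. \tag{5}$$

**Theorem 1.** *Choose*

- *a pilot sample size $n_\sigma\ge2$ and an inflation factor $\mathfrak C>1$,*
- *an uncertainty $\alpha\in(0,1)$ and a tolerance $\varepsilon>0$, and*
- *constants $A\ge16$ and $M\ge\kappa_{\max}^{1/2}$, for example $M=\kappa_{\max}^{3/4}$.*

*For every integrand with $\operatorname{kurt}(f)\le\kappa_{\max}$, the algorithm (1)–(3) satisfies*

$$\operatorname{Prob}[|\hat\mu_n-\mu|\le\varepsilon]\ge1-\alpha .$$

*Proof.* Condition on a pilot sample with $\hat\sigma>\sigma$. This fixes $n$ and $x=b\sqrt n$, and leaves the second sample i.i.d. An error larger than $\varepsilon$ forces $|Z|>x$, where $Z=\sqrt n(\hat\mu_n-\mu)/\sigma$.

If $n=N_C$, this event has probability at most $E(Z^2)/x^2=1/x^2\le\tilde\alpha$. If $n=N_B$, it has probability at most $\tilde\alpha$ by (5) and (3b). By (4), the algorithm therefore succeeds with probability at least $(1-\tilde\alpha)^2=1-\alpha$. □

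The proof needs only $AM\ge16\sqrt\kappa$. It therefore also establishes the printed rule, with $A=0.56$, whenever $\kappa_{\max}\ge(200/7)^4$.

### 3.2 The Later Sample Size Rule

Hickernell et al. (2013) use valid Berry-Esseen constants. With $x=b\sqrt j$ and $M=\kappa_{\max}^{3/4}$, they replace the second term in (3b) by

$$\Delta_j(x)=\frac1{\sqrt j}\min\left\{0.3328(M+0.429),\ \frac{18.1139\,M}{1+x^3}\right\}. \tag{6}$$

The elementary argument covers this rule too, at every confidence level of at least one third.

**Proposition 2.** *If $\alpha\le2/3$, the conclusion of Theorem 1 holds for the rule based on (6). If the first entry of the minimum is omitted, it holds for all $\alpha$, even with $5$ in place of $18.1139$.*

*Proof.* Use the notation of Theorem 4. As in the proof of Theorem 1, it suffices to show that $p+2\Delta_n(x)\le\tilde\alpha$ implies $q\le\tilde\alpha$. By (9), $(1+x^3)(q-p)\le(\sqrt2+8)\lambda<10M/\sqrt n$, which settles the second entry.

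Suppose the first entry is the smaller one, $\alpha\le2/3$ and $q>\tilde\alpha$. Multiply $q\le p+\lambda\sqrt{1/12+1.9q}$ by $\tilde\alpha/q<1$. Since $\tilde\alpha<0.43$, this gives

$$\tilde\alpha\le p+\lambda\sqrt{1/12+1.9\tilde\alpha}\le p+0.95\lambda .$$

Now $\sqrt\kappa\le M^{2/3}\le(2M+1)/3$, and $0.95(2M+1)/3<0.6656(M+0.429)$ for $M\ge1$. Thus $\tilde\alpha<p+2\Delta_n(x)$, a contradiction. □

For $\alpha>2/3$, the first entry of (6) still relies on the uniform Berry-Esseen inequality, which is not reproved here. That entry does not occur in HJLO.

## 4 Questions

- What is the least $A$ for which Theorem 1 holds for all parameters? It exceeds $0.56$ and is at most $16$. The estimates below were chosen to be short rather than sharp.
- Is the printed rule valid when $\alpha$ is small? The example in Section 2.2 has $\alpha\approx0.23$ and does not decide this.

## 5 Appendix: The Tail Inequality

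Throughout this section, $U_1,\dots,U_n$ are i.i.d. with mean $0$, variance $1$ and fourth moment $\kappa<\infty$, and

$$Z=\frac{U_1+\dots+U_n}{\sqrt n},\qquad \lambda=\sqrt{\frac\kappa n}.$$

In the lemma, $k$ plays the role of $F'$, and $g$ pays for any shortfall in the trapezoidal rule.

**Lemma 3.** *Let $F,k,g$ be bounded Borel functions on $\mathbb R$ such that*

$$F(v)-F(u)\le\frac{v-u}2\,[k(u)+k(v)+g(v)-g(u)]\qquad\text{for all }u<v. \tag{7}$$

*Then*

$$E[ZF(Z)-k(Z)]\le\lambda\sqrt{\tfrac13\operatorname{var}(k(Z))+E[g(Z)^2]}. \tag{8}$$

*Proof.* Let $U'$ be a further independent copy of $U_1$. Put $D_i=U_i-U'$ and $Z_i=Z-D_i/\sqrt n$. Apply (7) to $Z$ and $Z_i$, taken in increasing order, and multiply by $2\sqrt n\,|D_i|$:

$$2\sqrt n\,D_i[F(Z)-F(Z_i)]\le D_i^2[k(Z)+k(Z_i)]+D_i|D_i|\,[g(Z)-g(Z_i)].$$

Swapping $U_i$ and $U'$ exchanges $Z$ and $Z_i$ and changes the sign of $D_i$. So each term involving $Z_i$ contributes the same expectation as its partner involving $Z$. Integrating out $U'$ then gives

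$$2\sqrt n\,E[U_iF(Z)]\le E[(U_i^2+1)k(Z)]+E[\psi(U_i)g(Z)],$$

where $\psi(u)=E[(u-U')|u-U'|]$. By symmetry $E\psi(U_i)=0$. Also $|\psi(u)|\le u^2+1$, so $E[\psi(U_i)^2]\le\kappa+3$. Sum over $i$, divide by $2n$ and apply Cauchy-Schwarz:

$$\begin{aligned}E[ZF(Z)-k(Z)]&\le\frac1{2n}E\Big[k(Z)\sum_i(U_i^2-1)+g(Z)\sum_i\psi(U_i)\Big]\\&\le\frac{\sqrt{(\kappa-1)\operatorname{var}(k(Z))}+\sqrt{(\kappa+3)E[g(Z)^2]}}{2\sqrt n}.\end{aligned}$$

Since $3(\kappa-1)+(\kappa+3)=4\kappa$, Cauchy-Schwarz in $\mathbb R^2$ gives (8). □

**Theorem 4.** *For $x>0$, let $p=2\Phi(-x)$ and $q=\operatorname{Prob}[|Z|>x]$. Then*

$$q-p\le\lambda\sqrt{1/12+1.9q}\le\sqrt2\,\lambda\qquad\text{and}\qquad q-p\le\frac{8\lambda}{x^3}. \tag{9}$$

*Consequently $q-p\le32\lambda/(1+x)^3$, which is (5).*

*Proof.* Let $\bar z$ be the point of $[-x,x]$ nearest to $z$. If $h$ is nonnegative and convex on $[-x,x]$, the trapezoidal bound and $0\le\bar v-\bar u\le v-u$ give

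$$\int_{\bar u}^{\bar v}h(z)\,\mathrm dz\le\frac{v-u}2\,[h(\bar u)+h(\bar v)],\qquad u<v. \tag{10}$$

*Step 1: Stein's equation.* Let $F$ be the odd function with

$$F(z)=\begin{cases}p\,e^{z^2/2}\int_0^ze^{-t^2/2}\,\mathrm dt,&0\le z\le x,\\[1mm](1-p)\,e^{z^2/2}\int_z^\infty e^{-t^2/2}\,\mathrm dt,&z>x.\end{cases}$$

It is bounded, and it is continuous by the choice of $p$. Away from $\pm x$ its derivative is

$$k(z):=zF(z)+p-1_{|z|>x},$$

so $E[ZF(Z)-k(Z)]=q-p$. Expanding the first branch of $F$ in a power series, and shifting $t$ by $z$ in the second, gives

$$k(z)=\begin{cases}p\left(1+z^2+\dfrac{z^4}3+\dfrac{z^6}{3\cdot5}+\cdots\right),&|z|\le x,\\[2mm]-(1-p)\int_0^\infty te^{-|z|t-t^2/2}\,\mathrm dt,&|z|>x.\end{cases} \tag{11}$$

Thus $k$ is positive and convex on $[-x,x]$. Outside this interval it is negative and increases with $|z|$. It drops by $1$ at $x$, so with $\delta=-k(x+)$ we have $-\delta\le k\le k(x)=1-\delta$. Since $1-p\le x\sqrt{2/\pi}$ and $xte^{-xt}\le1/e$, formula (11) gives $\delta\le1/e$. Define

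$$g(z)=\operatorname{sign}(z)\,[1+\delta+k(z)]\,1_{|z|>x}.$$

Then $g(z)^2\le1.9\cdot1_{|z|>x}$ and $k(\bar z)\le k(z)+|g(z)|$ for all $z$. Condition (7) is checked in two cases.

- If $[u,v]$ meets $[-x,x]$, then $g(v)-g(u)=|g(u)|+|g(v)|$ and $F(v)-F(u)\le\int_{\bar u}^{\bar v}k$. So (10) with $h=k$ gives (7).
- Otherwise $k$ is monotone on $[u,v]$ and $g(v)-g(u)=|k(v)-k(u)|$. The right side of (7) is then $(v-u)\max\{k(u),k(v)\}$, which is at least $\int_u^vk$.

Lemma 3 now yields

$$q-p\le\lambda\sqrt{\tfrac13\operatorname{var}(k(Z))+1.9q}. \tag{12}$$

The values of $k$ lie in an interval of length $1$, so $\operatorname{var}(k(Z))\le1/4$. This proves the first part of (9).

*Step 2: a clipped sixth moment.* For the second part we may assume $q>8\lambda/x^3$. Let $m=E(Z^4)=3+(\kappa-3)/n\le3+\lambda^2$. By Markov and Cauchy-Schwarz,

$$8\lambda<x^3q\le E|Z|^3\le\sqrt m,\qquad 8\lambda x<x^4q\le m .$$

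Hence $m\le3+m/64$, so $m\le64/21$ and $\lambda x\le8/21$.

By (10) with $h(z)=5z^4$, the triple of functions $(\bar z^5,\,5\bar z^4,\,0)$ satisfies (7). Let $s=\sqrt{E(\bar Z^6)}$. Lemma 3 gives

$$s^2\le E(Z\bar Z^5)\le5m+\frac{5\lambda}{\sqrt3}\sqrt{E(\bar Z^8)}\le5m+\frac{5\lambda x}{\sqrt3}\,s\le15.24+1.1s .$$

Since $4.5\,(4.5-1.1)=15.3$, it follows that $s<4.5$.

*Step 3: substitution.* Return to the function $k$ of Step 1. For all $z$,

$$|k(z)-p|\le pz^2+|\bar z/x|^3 .$$

Indeed, for $|z|\le x$ the terms of degree at least four in (11) sum to at most $k(x)|z/x|^3\le|z/x|^3$. For $|z|>x$ we have $|k(z)-k(0)|\le1$.

Markov's inequality for the normal law gives $px^3\le2\sqrt{2/\pi}<2$, and $\sqrt m<7/4$. Therefore

$$\sqrt{\operatorname{var}(k(Z))}\le p\sqrt m+\frac s{x^3}<\frac8{x^3},\qquad q\le\frac{s^2}{x^6}.$$

As $64/3+1.9\times4.5^2<64$, inequality (12) gives the second part of (9).

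Finally, if $q>p$, put $r=[(q-p)/\lambda]^{1/3}$. By (9), $r\le2^{1/6}$ and $xr\le2$, so $(1+x)^3r^3\le(2+2^{1/6})^3<32$. □

## References

Chatterjee S (2007) Stein's method for concentration inequalities. Probab Theory Relat Fields 138:305–321

Chatterjee S, Dey PS (2010) Applications of Stein's method for concentration inequalities. Ann Probab 38:2443–2485

Chen LHY, Shao QM (2001) A non-uniform Berry-Esseen bound via Stein's method. Probab Theory Relat Fields 120:236–254

Hickernell FJ, Jiang L, Liu Y, Owen A (HJLO) Monte Carlo algorithms where the integrand size is unknown. Manuscript

Hickernell FJ, Jiang L, Liu Y, Owen A (2013) Guaranteed conservative fixed width confidence intervals via Monte Carlo sampling. In: Monte Carlo and Quasi-Monte Carlo Methods 2012. Springer. arXiv:1208.4318

Kunsch RJ, Novak E, Rudolf D (2019) Solvable integration problems and optimal sample size selection. J Complexity 53:40–67

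Liu D, Li Z, Wang H, Chen Z (2021) Non-uniform Berry-Esseen bound by unbounded exchangeable pair approach. Appl Math J Chin Univ 36:256–268

Nagaev SV (1965) Some limit theorems for large deviations. Theory Probab Appl 10:214–235

Pinelis I (2013) On the nonuniform Berry-Esseen bound. arXiv:1301.2828

Shao QM, Zhang ZS (2019) Berry-Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. Ann Probab 47:61–108

Shevtsova IG (2020) Lower bounds for the constants in non-uniform estimates of the rate of convergence in the CLT. arXiv:2001.01123

Stein C (1986) Approximate Computation of Expectations. Institute of Mathematical Statistics, Hayward

Thành LV, Tu NN (2025) Non-uniform Berry-Esseen bounds for exchangeable pairs with applications to the mean-field classical N-vector models and Jack measures. arXiv:2502.10804
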